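# The Exact Cost of Acceleration for Convex Composite Minimization with Gradient Errors That Are Small on a Sublevel Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient errors do not accumulate in accelerated proximal methods if they are small on a feasible set known to the algorithm. We study what remains of this robustness when the errors are small only on a sublevel set of the objective. Consider a convex composite problem with an $L$-smooth part, initial distance $R$ and target accuracy $\varepsilon$, and let $\kappa=LR^2/\varepsilon>1$. Assume that every gradient error $\eta$ satisfies $|\langle\eta,x-x^\star\rangle|\le\theta\varepsilon$ at all $\varepsilon$-optimal points $x$, where $\theta\le1/20$. The non-accelerated proximal method tolerates such errors and uses $O(\kappa)$ gradient queries. We prove that the dimension-free minimax number of gradient queries is
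$$\prod_{k\ge0}\max\{1,T_k\},\qquad T_0=\sqrt\kappa,\quad T_{k+1}=\theta\sqrt{T_k},$$
up to a factor that is constant when $\theta\le\kappa^{-\beta}$ for a fixed $\beta>0$, and polylogarithmic in $\kappa$ in general. Hence the rate $\sqrt\kappa$ is attainable exactly when $\theta=O(\kappa^{-1/4})$. Larger errors lead through infinitely many regimes, starting with $\theta\kappa^{3/4}$ and $\theta^{5/2}\kappa^{7/8}$. For fixed $\theta$, no method improves on the non-accelerated one by more than a polylogarithmic factor. The upper bound is attained by a deterministic method under adversarial errors. The lower bound holds in high dimension for all randomized methods, with unbiased errors whose law depends on the query point.

**Keywords:** Convex Composite Minimization, Accelerated Proximal Methods, Noisy Gradients, Oracle Complexity, Gradient Sliding

## 1. Introduction

Acceleration reduces the number of exact gradients needed for smooth convex minimization from $O(\kappa)$ to $O(\sqrt\kappa)$, and this is optimal (Nesterov, 1983; Nemirovski and Yudin, 1983). With inexact gradients the comparison can reverse, because accelerated proximal methods (APM) accumulate errors that the plain proximal method (PM) absorbs (Schmidt et al., 2011; Devolder et al., 2014; Hardt, 2014). We consider
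$$\min_{x\in\mathbb R^d}P(x)\overset{\rm def}{=}f(x)+h(x),\tag{1}$$
where $f$ is convex and $L$-smooth, $h$ is a known closed convex function, and a query at $x$ returns $\widetilde\nabla f(x)=\nabla f(x)+\eta$.

Bounded domains are known to prevent accumulation. If $|\langle\eta,x-x^\star\rangle|\le\delta$ on a feasible set onto which the algorithm projects, then APM has error $O(LR^2/t^2+\delta)$ after $t$ queries (d'Aspremont, 2008; Cohen et al., 2018; Zhou and Pan, 2022, Theorem 3). Zhou and Pan (2022, Proposition 3) propose to carry this conclusion over to unconstrained problems. A regularized problem is equivalent to a constrained one, so its robustness should be governed by the size of the equivalent constraint set. That set depends on the solution, however, and the algorithm cannot project onto it.

This suggests a basic question. *Is it enough for the errors to be small on a sublevel set of the objective, without the algorithm being given that set?* Let $x^\star$ be a minimizer, let $P^\star=P(x^\star)$, and let $S_\varepsilon=\{x:P(x)\le P^\star+\varepsilon\}$. We study errors that satisfy
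$$|\langle\eta,x-x^\star\rangle|\le\theta\varepsilon\qquad\text{for all }x\in S_\varepsilon.\tag{2}$$
For $\theta<1$, these errors do not limit the attainable accuracy, since every stationary point of the corrupted problem is $\theta\varepsilon$-optimal. For $\theta\le1/3$, PM keeps its usual rate. We determine how much acceleration is possible.

For $\kappa>1$ and $0<\theta<1$, define
$$T_0=\sqrt\kappa,\qquad T_{k+1}=\theta\sqrt{T_k},\qquad K=\#\{k:T_k>1\},\qquad Q=\prod_{k<K}T_k.\tag{3}$$
Let $N^\star(\kappa,\theta)$ be the least number of queries with which some algorithm finds a point of $S_\varepsilon$ with probability at least $1/2$. This must hold in every dimension, for every problem (1) with $\|x_0-x^\star\|\le R$, and for all errors satisfying (2). The algorithm knows $x_0,h,L,R,\varepsilon$ and $\theta$. Only gradient queries are counted.

**Theorem 1** *For $\kappa=LR^2/\varepsilon>1$ and $0<\theta\le1/20$,*
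$$72^{-K}Q-1\ \le\ N^\star(\kappa,\theta)\ \le\ 700\cdot160^K\,Q,\qquad K=\Big\lceil\log_2\Big(1+\frac{\ln\kappa}{4\ln(1/\theta)}\Big)\Big\rceil.$$

The two bounds differ by $C^K$ for a universal constant $C$. Table 1 lists the first regimes.

**Table 1:** Minimax number of gradient queries under (2), for $\theta\le1/20$ and large $\kappa$.

| Error level | $N^\star(\kappa,\theta)$ |
|---|---|
| $\theta\le\kappa^{-1/4}$ | $\Theta(\kappa^{1/2})$ |
| $\kappa^{-1/4}\le\theta\le\kappa^{-1/12}$ | $\Theta(\theta\,\kappa^{3/4})$ |
| $\kappa^{-1/12}\le\theta\le\kappa^{-1/28}$ | $\Theta(\theta^{5/2}\kappa^{7/8})$ |
| $\theta$ fixed | $\kappa/(\ln\kappa)^{\Theta(\ln(1/\theta))}$ |

Our contributions are as follows.

- We give a nested accelerated method that attains the upper bound under adversarial errors (Theorem 2). It replaces the unavailable projection by a proximal step on a dilated copy of the objective. That step is computed from inexact gradients by the same method. The rate $O(\sqrt\kappa)$ is kept up to $\theta=\kappa^{-1/4}$, while the standard analysis of APM requires $\theta=O(\kappa^{-1/2})$.

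- We prove the matching lower bound for all randomized algorithms (Theorem 3). It holds with $h=0$, in dimension polynomial in $\kappa$ and $1/\theta$, for an unbiased oracle without memory. Thus neither randomization nor unbiasedness helps in the worst case.

- We show that the loss of robustness under acceleration belongs to the problem, and not to a particular method. For any fixed $\theta\in(0,1/20]$, PM is optimal up to logarithmic factors (Corollary 1).

- We obtain the same trade-off for strongly convex objectives, with $\kappa$ the condition number. There the upper bound has an additional logarithm of the accuracy (Theorem 4).

### 1.1 Related Work

The closest lower bound is due to Devolder et al. (2014), who show that accelerated methods must accumulate the errors of their $(\delta,L)$-oracle. Their argument presents a non-smooth function as a smooth one with errors. In our model the objective must really be smooth, and the errors must be negligible on its sublevel set. Their argument does not give this, and the resulting trade-off is different.

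For zero-mean noise with variance at most $\sigma^2$, the bound $O(\sqrt\kappa+\sigma^2R^2/\varepsilon^2)$ of Lan (2012) is optimal over all such noise. It does not use the alignment between the noise and the objective. That alignment has been exploited for least squares (Dieuleveut et al., 2017; Jain et al., 2018). Relative errors $\|\eta\|\le\alpha\|\nabla f(x)\|$ form a different model. For recent work on them, see Gaucher et al. (2026) and the lower bounds of Vasin and Gasnikov (2026). We know of no earlier characterization of the complexity under (2).

Our method builds on the accelerated scheme of Tseng (2008), which is also Algorithm 1 of Zhou and Pan (2022), and on gradient sliding (Lan, 2016; Lan and Ouyang, 2022). Compositions of the objective with a contraction also appear, for another purpose, in Doikov and Nesterov (2020).

Our lower bound uses four known tools:

- Nemirovski's chain and its smoothing (Guzmán and Nemirovski, 2015);
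- randomly hidden directions (Woodworth and Srebro, 2016);
- noise that delays their discovery (Arjevani et al., 2023);
- auxiliary walls (Bubeck et al., 2019).

The new ingredients are the recursive dilation in the method and the tree of walls in the lower bound.

Section 2 describes the error model. Section 3 presents the method and Section 4 analyzes it. Section 5 proves the lower bound, Section 6 treats strongly convex objectives, and Section 7 concludes.

## 2. Notation and Preliminaries

All norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We fix a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.

**Definition 1 (Admissible Oracle)** *An oracle is $(\theta,\varepsilon)$-admissible if every answer $\nabla f(x)+\eta$ satisfies (2). The error may depend on the query and on the whole history.*

Three examples illustrate the definition.

- If $h$ is the indicator of a set and $|\langle\eta,x-x^\star\rangle|\le\theta\varepsilon$ on that set, then (2) holds.
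- If $h=0$ and $f$ is quadratic with Hessian $\Lambda\succ0$, then (2) says exactly that $\eta^\top\Lambda^{-1}\eta\le\theta^2\varepsilon/2$.
- Let $f(x)=g(Ax)$ with $g$ being $1$-strongly convex, and suppose that $\nabla g$ is computed with error $e$. Then $\eta=A^\top e$, and (2) holds whenever $\|e\|^2\le\theta^2\varepsilon/2$.

**Lemma 1** *If $\eta$ satisfies (2), then for every $x$,*
$$|\langle\eta,x-x^\star\rangle|\le\theta\max\{\varepsilon,\,P(x)-P^\star\}.$$

**Proof** Only the case $\varepsilon<t:=P(x)-P^\star<\infty$ needs an argument. By convexity, $x^\star+(\varepsilon/t)(x-x^\star)\in S_\varepsilon$. Apply (2) to this point. ∎

If $0\in\nabla f(x)+\eta+\partial h(x)$, then $P(x)-P^\star\le\langle\eta,x^\star-x\rangle$. For $\theta<1$, Lemma 1 therefore gives $P(x)-P^\star\le\theta\varepsilon$, as claimed in Section 1. The next proposition records the robustness of PM.

**Proposition 1** *Let $x_i=\operatorname{argmin}_x\{\langle\widetilde\nabla f(x_{i-1}),x\rangle+h(x)+\frac L2\|x-x_{i-1}\|^2\}$, and let $\bar x_t$ be the average of $x_1,\dots,x_t$. For an admissible oracle with $\theta<1$,*
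$$(1-\theta)\big(P(\bar x_t)-P^\star\big)\le\frac{LR^2}{2t}+\theta\varepsilon.$$

**Proof** Smoothness, convexity and the optimality of $x_i$ give
$$P(x_i)-P^\star\le\tfrac L2\big(\|x_{i-1}-x^\star\|^2-\|x_i-x^\star\|^2\big)+|\langle\eta_i,x_i-x^\star\rangle|.$$
By Lemma 1, the last term is at most $\theta(\varepsilon+P(x_i)-P^\star)$. Sum over $i$ and use convexity. ∎

We also record closed forms for (3). Induction gives $T_k=\theta^2(\sqrt\kappa/\theta^2)^{2^{-k}}$. This sequence is decreasing, and it yields the formula for $K$ in Theorem 1. It also gives
$$Q=\theta^{2K}\big(\kappa/\theta^4\big)^{1-2^{-K}}=\kappa\,\theta^{2K}/T_K^2.$$
Since $\theta<T_K\le1$, we obtain
$$\kappa\,\theta^{2K}\le Q\le\kappa\,\theta^{2K-2}.\tag{4}$$

## 3. Nested APM for Convex Composite Minimization

Throughout Sections 3 and 4, the oracle is $(\theta,\varepsilon)$-admissible and $0<\theta\le1/20$.

### 3.1 Dilated Objectives

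In the analysis of APM, the error enters through $\langle\eta,x^\star-v\rangle$, where $v$ is the auxiliary iterate. Unlike the iterates of PM, this point may lie far outside $S_\varepsilon$. However, the errors are still $O(\varepsilon)$ on a copy of $S_\varepsilon$ enlarged by a factor of order $1/\theta$. We keep $v$ near that larger set by adding a penalty whose smoothness constant is only $O(\theta^2L)$.

Fix an anchor $w$ and a number $\Delta\ge\max\{\varepsilon,P(w)-P^\star\}$. Set
$$c=\tfrac1{20},\qquad s=\theta/c\le1,\qquad\Pi_kx=w+s^k(x-w).$$
For $k\ge0$, define
$$f_k(x)=c^kf(\Pi_kx),\qquad h_k(x)=c^k\big(h(\Pi_kx)-P^\star\big),\qquad P_k=f_k+h_k\ge0.$$
The constant $P^\star$ is used only in the analysis. The function $f_k$ is convex and $L_k$-smooth, where
$$L_k=(cs^2)^kL=(20\theta^2)^kL.$$
One oracle call gives
$$\widetilde\nabla f_k(x)\overset{\rm def}{=}\theta^k\,\widetilde\nabla f(\Pi_kx)=\nabla f_k(x)+\theta^k\eta.$$
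By convexity,
$$P_0(x^\star)=0,\qquad P_k(x^\star)\le c^k\Delta.\tag{5}$$

The next lemma shows that the error at one level is controlled by the objective of the next level.

**Lemma 2** *If $\eta$ satisfies (2), then for all $x$ and $k\ge0$,*
$$|\langle\theta^k\eta,x-x^\star\rangle|\le\theta\big(P_k(x)+2c^k\Delta\big),\tag{6}$$
$$|\langle\theta^k\eta,x-x^\star\rangle|\le P_{k+1}(x)+2c^{k+1}\Delta.\tag{7}$$

**Proof** For $j\ge0$, we have $s^j(x-x^\star)=(\Pi_jx-x^\star)-(1-s^j)(w-x^\star)$. Applying Lemma 1 at $\Pi_jx$ and at $w$ gives
$$s^j|\langle\eta,x-x^\star\rangle|\le\theta\big(c^{-j}P_j(x)+2\Delta\big).$$
For (6), take $j=k$ and multiply by $c^k$. For (7), take $j=k+1$ and multiply by $c^k/s$. ∎

### 3.2 The Method

Algorithm 1 approximately minimizes $\omega+P_k$, where $\omega$ is a known closed $\mu$-strongly convex function. It runs APM on $f_k$. Each proximal step is penalized by $P_{k+1}$ and is carried out by a recursive call.

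**Algorithm 1** $\mathrm{Solve}(k,\omega,\mu,v)$

1. If $2L_k\le\mu$, return $(y,y)$, where
$$y=\operatorname*{argmin}_x\Big\{2\langle\widetilde\nabla f_k(v),x\rangle+2h_k(x)+\omega(x)+\tfrac\mu2\|x-v\|^2\Big\}.$$
2. Otherwise set $n=\lceil\sqrt{8L_k/\mu}\,\rceil+1$, $a_i=i$, $A_i=i(i+1)/2$ and $y_0=v_0=v$.
3. For $i=1,\dots,n$:
   - Set $x_i=(A_{i-1}y_{i-1}+a_iv_{i-1})/A_i$.
   - Set $b_i=\mu(A_n+A_{i-1}-a_i)/2$ and $\mu_i=\mu+b_i/a_i$.
   - Set $\omega_i(x)=\langle\widetilde\nabla f_k(x_i),x\rangle+h_k(x)+\omega(x)+\frac{b_i}{2a_i}\|x-v_{i-1}\|^2$.
   - Set $(z_i,v_i)=\mathrm{Solve}(k+1,\omega_i,\mu_i,v_{i-1})$.
   - Set $y_i=(A_{i-1}y_{i-1}+a_iz_i)/A_i$.
4. Return $(y_n,v_n)$.

Algorithm 2 improves the anchor in stages.

**Algorithm 2** Nested APM with Restart

1. Let $w$ be the result of one step of PM from $x_0$.
2. For $j=\lceil\log_2\kappa\rceil,\dots,1$:
   - Set $\Delta=2^j\varepsilon$ and $\mu=\Delta/(4R^2)$.
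   - With anchor $w$, compute $(y,u)=\mathrm{Solve}(0,\frac\mu2\|\cdot-x_0\|^2,\mu,x_0)$.
   - Set $w=y$.
3. Output $w$.

**Remark 1** *The minimization in line 1 of Algorithm 1 involves only known functions and uses no further queries. It has a closed form when $h=0$. It is one projection when $h$ is the indicator of a convex set, because every dilation contains that set. For general $h$ it involves a sum of dilations of $h$, and we assume that it is solved exactly.*

## 4. Convergence Analysis

### 4.1 Generic Convergence Result

We first check that the recursion terminates. Call $\chi=L_k/\mu$ the condition number of a call.

**Lemma 3** *If a call has $\chi>1/2$, then $n\le\sqrt{32\chi}$ and $b_i\ge L_ka_i^2/A_i$ for all $i$. Each of its recursive calls has condition number at most $20\theta^2\sqrt{2\chi}\le\chi/10$.*

**Proof** We have $n\le\sqrt{8\chi}+2\le2\sqrt{8\chi}$. Next, $A_{i-1}-a_i=i(i-3)/2\ge-1$, so
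$$b_i\ge\frac{\mu(A_n-1)}2\ge\frac{\mu(n-1)^2}4\ge2L_k\ge\frac{L_ka_i^2}{A_i}.$$
Finally, $\mu_i=\mu(A_n+A_i)/(2i)\ge\mu n/4\ge\mu\sqrt{\chi/2}$. Hence
$$L_{k+1}/\mu_i\le20\theta^2\sqrt{2\chi}.$$
This is at most $\chi/10$, because $20\theta^2\le1/20$ and $\chi>1/2$. ∎

The following inequality is preserved by the recursion with no loss in its constants.

**Lemma 4** *Let $\omega$ be closed and $\mu$-strongly convex with $\omega(x^\star)<\infty$. The output $(y,u)$ of $\mathrm{Solve}(k,\omega,\mu,v)$ satisfies*
$$\omega(y)-\omega(x^\star)+P_k(y)\le e_k+\frac\mu2\|v-x^\star\|^2-\mu\|u-x^\star\|^2,\tag{8}$$
*where $e_k\overset{\rm def}{=}2P_k(x^\star)+5c^{k+1}\Delta\le3c^k\Delta$.*

**Proof** The bound on $e_k$ follows from (5). We prove (8) by induction on the height of the recursion.

*Case $2L_k\le\mu$.* The function minimized in line 1 is $2\mu$-strongly convex. Therefore
$$2\langle\widetilde\nabla f_k(v),y-x^\star\rangle+2h_k(y)-2h_k(x^\star)+\omega(y)-\omega(x^\star)+\tfrac\mu2\|y-v\|^2\le\tfrac\mu2\|v-x^\star\|^2-\mu\|y-x^\star\|^2.$$
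Smoothness and convexity give
$$f_k(y)-f_k(x^\star)\le\langle\nabla f_k(v),y-x^\star\rangle+\tfrac{L_k}2\|y-v\|^2.$$
Combining these two inequalities with (6), we obtain
$$\omega(y)-\omega(x^\star)+(2-2\theta)P_k(y)\le2P_k(x^\star)+4\theta c^k\Delta+\tfrac\mu2\|v-x^\star\|^2-\mu\|y-x^\star\|^2.$$
This implies (8), since $P_k\ge0$ and $\theta\le c$.

*Case $2L_k>\mu$.* Write
$$G(x)=(\omega+P_k)(x)-(\omega+P_k)(x^\star),\qquad D_i=\|v_i-x^\star\|^2.$$
Terms multiplied by $A_0=0$ are omitted. We have $y_i-x_i=(a_i/A_i)(z_i-v_{i-1})$. Smoothness, convexity and Lemma 3 then give
$$\begin{aligned}
A_if_k(y_i)&\le A_i\big(f_k(x_i)+\langle\nabla f_k(x_i),y_i-x_i\rangle\big)+\tfrac{b_i}2\|z_i-v_{i-1}\|^2\\
&\le A_{i-1}f_k(y_{i-1})+a_if_k(x^\star)+a_i\langle\nabla f_k(x_i),z_i-x^\star\rangle+\tfrac{b_i}2\|z_i-v_{i-1}\|^2.
\end{aligned}$$
Let $\eta_i$ be the oracle error at iteration $i$. Using the convexity of $\omega+h_k$ and the definition of $\omega_i$, we get
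$$A_iG(y_i)-A_{i-1}G(y_{i-1})\le a_i\big(\omega_i(z_i)-\omega_i(x^\star)-\langle\theta^k\eta_i,z_i-x^\star\rangle\big)+\tfrac{b_i}2D_{i-1}.$$
By (7), the error term inside the parentheses is at most $P_{k+1}(z_i)+2c^{k+1}\Delta$.

The function $\omega_i$ is $\mu_i$-strongly convex and finite at $x^\star$. The induction hypothesis therefore applies to the recursive call, with $e_{k+1}\le3c^{k+1}\Delta$. It yields
$$A_iG(y_i)-A_{i-1}G(y_{i-1})\le5a_ic^{k+1}\Delta+\frac{a_i\mu_i+b_i}2D_{i-1}-a_i\mu_iD_i.$$
The parameters were chosen so that
$$\frac{a_i\mu_i+b_i}2=\frac{\mu(A_n+A_{i-1})}2,\qquad a_i\mu_i=\frac{\mu(A_n+A_i)}2.$$
Thus the distance terms telescope. Summing over $i$ and dividing by $A_n$ gives
$$G(y_n)\le5c^{k+1}\Delta+\tfrac\mu2D_0-\mu D_n.$$
Since $P_k(x^\star)\ge0$, this implies (8). ∎

### 4.2 Specific Convergence Results

**Theorem 2** *Let $\kappa>1$ and $0<\theta\le1/20$. For every $(\theta,\varepsilon)$-admissible oracle, Algorithm 2 returns a point of $S_\varepsilon$ using at most $700\cdot160^KQ$ queries.*

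**Proof** *Accuracy.* By Proposition 1, the first anchor satisfies $P(w)-P^\star\le LR^2=\kappa\varepsilon$. Suppose that a stage starts with $P(w)-P^\star\le\Delta$. Lemma 4 with $k=0$, together with (5), gives
$$P(y)-P^\star\le5c\Delta+\mu\|x_0-x^\star\|^2\le\Delta/2.\tag{9}$$
So each stage supplies a valid anchor for the next one. The last stage has $\Delta=2\varepsilon$ and ends with gap at most $\varepsilon$.

*Number of queries.* The top call of stage $j$ has condition number $4\kappa/2^j\le800T_0^2$. By Lemma 3 and induction, all calls at level $k$ have condition number at most $800T_k^2$, because
$$20\theta^2\sqrt{1600T_k^2}=800T_{k+1}^2.$$
Hence a call at level $k<K$ makes at most $160T_k$ recursive calls. At levels $K$, $K+1$ and $K+2$, the condition numbers are at most $800$, $2$ and $1/10$. Calls at these levels make at most $160$, $8$ and $0$ recursive calls, respectively.

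Let $n_j$ be the number of iterations of the top call of stage $j$. The recursion tree has at most
$$B_j=1280\,n_j\prod_{1\le k<K}160T_k$$
leaves and at most $2B_j$ nodes. One query precedes each recursive call, and each leaf makes one more query. So the stage uses at most $3B_j$ queries.

By Lemma 3, $n_j\le8\sqrt\kappa\,2^{(1-j)/2}$, and hence $\sum_jn_j\le28T_0$. The total is at most $1+672\cdot160^KQ$. ∎

#### 4.2.1 Comparisons with Existing Works

Let $h=0$. Then $S_\varepsilon$ contains the ball of radius $\sqrt{2\varepsilon/L}$ about $x^\star$, so (2) implies $\|\eta\|\le\theta\sqrt{L\varepsilon/2}$. Substituting this into the known results gives Table 2.

**Table 2:** Guarantees under (2) for $h=0$ and $\theta\le1/20$.

| Method | Errors | Queries |
|---|---|---|
| PM (Proposition 1) | arbitrary | $O(\kappa)$ |
| APM (Schmidt et al., 2011) | arbitrary, with $\theta=O(\kappa^{-1/2})$ | $O(\sqrt\kappa)$ |
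| AC-SA (Lan, 2012) | zero-mean | $O(\sqrt\kappa+\theta^2\kappa)$ |
| Algorithm 2 | arbitrary | $O(160^KQ)$ |

For example, take $\theta=\kappa^{-1/8}$. The earlier bounds are $O(\kappa)$ for arbitrary errors and $O(\kappa^{3/4})$ for zero-mean errors. Theorem 2 gives $O(\kappa^{5/8})$ in both cases. The next section shows that this is optimal in both cases.

## 5. Lower Bound for Unbiased Gradient Oracles

**Theorem 3** *Let $0<\theta<1$ and $\sqrt\kappa\ge72$, and let $d$ exceed a fixed polynomial in $\kappa$ and $1/\theta$. Consider any randomized algorithm that makes at most*
$$\prod_{k\ge0}\max\{1,T_k/72\}-1$$
*queries. There exist a convex $L$-smooth function $f$ on $\mathbb R^d$, with a minimizer within distance $R$ of $x_0$, and a $(\theta,\varepsilon)$-admissible oracle for $P=f$, on which the algorithm returns a point outside $S_\varepsilon$ with probability at least $3/4$. The oracle is unbiased, and the law of its answer depends only on the current query.*

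The construction is recursive. Smoothness forces each link of Nemirovski's chain to spread its gradient over a block of coordinates. The oracle hides the block by reporting one random coordinate in its place. This error is admissible only if the points of $S_\varepsilon$ are nearly constant on the block, so we add a wall that enforces this. To keep the wall from revealing the block, we make it a shorter chain of the same kind.

### 5.1 The Hard Objective

Let $H\ge1$ be the number of indices $k$ with $T_k\ge72$. Set
$$\gamma=\theta/3,\qquad M_0=\lfloor\sqrt\kappa/10\rfloor,\qquad M_k=\big\lfloor\gamma\sqrt{M_{k-1}/2}\big\rfloor\quad(1\le k<H).$$
Then $M_k\ge T_k/72\ge1$ for all $k<H$. Indeed, this holds for $k=0$. If it holds for $k-1$, then $\gamma\sqrt{M_{k-1}/2}\ge T_k/36\ge2$, and rounding down loses at most a factor of two. Consequently,
$$N\overset{\rm def}{=}\prod_{k<H}M_k\ge\prod_{k\ge0}\max\{1,T_k/72\},\qquad2M_k^2\le\gamma^2M_{k-1}\quad(1\le k<H).\tag{10}$$

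It suffices to show that $N-1$ queries fail when $x_0=0$, $L=2$, $\varepsilon=2$ and the radius is $R_0=10M_0\le\sqrt\kappa$. The general case follows by passing to $\frac\varepsilon2f\big(\sqrt{L/\varepsilon}\,(x-x_0)\big)$.

Take an ordered tree of depth $H$ in which every node at depth $k<H$ has $M_k$ children. It has $N$ leaves. Give each node $v$ at depth $k\ge1$ its own block $B_v$ of $n_k$ indices and a slope $\lambda_k$, where
$$n_k=\lfloor2\gamma^2M_{k-1}\rfloor+1,\quad\lambda_k=\gamma\quad(1\le k<H),\qquad n_H=1,\quad\lambda_H=(2M_{H-1})^{-1/2}.$$
The root has an empty block. Let $I$ be the union of all blocks.

A node $v$ at depth $k$ has the following affine functions of $z\in\mathbb R^I$.

- *Upper terms.* The root has the constant $4$. Every other node has the constant $2$ and the functions $z_i$ for $i\in B_v$.
- *Child terms.* These are $\lambda_{k+1}z_i+(j-1)/M_k$, for $i$ in the block of the $j$-th child of $v$.
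- *Closing terms.* These are $z_i+1$ for $i\in B_v$.

Child terms and closing terms are called *lower terms*. A *piece of $v$* is an upper term of $v$ minus a lower term of $v$. We add two more pieces: the constant $0$, and the radial piece $4(r-R_0)$ in a new variable $r\in\mathbb R$.

Let $\varphi(z,r)$ be the maximum of all pieces $\ell_a$. Let $\Phi$ be its Moreau envelope with parameter one. By duality,
$$\Phi(z,r)=\max_\pi\Big\{\sum_a\pi_a\ell_a(z,r)-\frac12\Big\|\sum_a\pi_a\nabla\ell_a\Big\|^2\Big\},\tag{11}$$
where $\pi$ ranges over probability vectors. We use three standard facts about any maximizer $\pi$:

- $\nabla\Phi(z,r)=\sum_a\pi_a\nabla\ell_a$;
- every piece with $\pi_a>0$ is maximal at the proximal point $(u,r')=(z,r)-\nabla\Phi(z,r)$;
- $\Phi(z,r)\ge\varphi(u,r')$.

Every piece, and hence $\Phi$, is $\sqrt2$-Lipschitz in $z$.

For an injection $\sigma:I\to\{1,\dots,d\}$, write $x_\sigma=(x_{\sigma(i)})_{i\in I}$. Let $E_\sigma:\mathbb R^I\to\mathbb R^d$ be the corresponding embedding. The hard objective is
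$$f(x)=\Phi(x_\sigma,\|x\|).$$

**Lemma 5** *The function $f$ is convex and $2$-smooth. Its minimum value is $0$, and it is attained at a point $x^\star$ with $\|x^\star\|\le R_0$ such that $x^\star_\sigma$ is constant on each block. If $f(y)\le2$, then $\|y\|\le R_0+3$, and $|y_{\sigma(i)}-y_{\sigma(i')}|\le4$ whenever $i$ and $i'$ lie in the same block.*

**Proof** The function $\varphi$ is nondecreasing in $r$ and does not depend on $r$ for $r\le R_0$. It follows that $(z,x)\mapsto\Phi(z,\|x\|)$ is the Moreau envelope of the convex function $(z,x)\mapsto\varphi(z,\|x\|)$. It is therefore convex and $1$-smooth. The linear map $x\mapsto(x_\sigma,x)$ has norm at most $\sqrt2$, so $f$ is convex and $2$-smooth.

Put $\zeta_k=4/(\lambda_1\cdots\lambda_k)$, with $\zeta_0=4$. Let $z^\star$ equal $\zeta_k$ on all blocks at depth $k$. At $z^\star$, the upper terms of a node at depth $k$ are at most $\zeta_k$, and its lower terms are at least $\zeta_k$. So all node pieces are nonpositive there.

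To bound $\|z^\star\|$, define
$$V_k=(M_0\cdots M_{k-1})\,M_{k-1}\,\gamma^{-2(k-1)}\qquad(1\le k\le H).$$
Then $V_1=M_0^2$, and (10) gives $V_{k+1}/V_k=M_k^2/(\gamma^2M_{k-1})\le1/2$. For $k<H$, (10) also gives $n_k\le3\gamma^2M_{k-1}$, so depth $k$ contributes at most $48V_k$ to $\|z^\star\|^2$. Depth $H$ contributes $32V_H$. Hence $\|z^\star\|^2\le96M_0^2\le R_0^2$. Thus $x^\star=E_\sigma z^\star$ satisfies $f(x^\star)=0$, while $f\ge0$ everywhere.

Finally, put all the weight in (11) on a single piece. The radial piece gives $f(y)\ge4(\|y\|-R_0)-8$. The piece $z_i-(z_{i'}+1)$ gives $f(y)\ge y_{\sigma(i)}-y_{\sigma(i')}-2$. These imply the last two claims. ∎

Far from the origin, only the radial piece matters. Suppose that $r>2R_0+10$ and $\|z\|\le r$. At the point $(z,r-4)$, the radial piece equals $4(r-4-R_0)>4+2r$, and every other piece is at most $4+2r$. Therefore
$$r>2R_0+10,\ \ \|z\|\le r\quad\Longrightarrow\quad\text{all weight in (11) is on the radial piece, and }\Phi(z,r)>2.\tag{12}$$

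### 5.2 The Oracle

Set
$$\rho=\frac1{8N},\qquad\xi=\frac{2\gamma\rho}{\sqrt{2|I|}\,(2R_0+3)}.$$
Given a query $x$, the oracle proceeds as follows. We use the convention $x/\|x\|=0$ at $x=0$.

1. Obtain $\bar z$ from $x_\sigma$ by zeroing all entries of absolute value at most $\xi$. Let $\pi$ be the maximizer of least norm in (11) at $(\bar z,\|x\|)$.
2. For $i\in I$, let $p_i$, $q_i$ and $m_i$ be the total weights of the pieces that contain $z_i$ in a child term, a closing term and an upper term, respectively. For $i$ at depth $k$,
$$\partial_{z_i}\Phi(\bar z,\|x\|)=m_i-q_i-\lambda_kp_i.\tag{13}$$
3. In each block on which $p$ is nonzero, draw one index with probability proportional to $p_i$. Move all the mass of $p$ in that block to the drawn index. Let $\hat g_z\in\mathbb R^I$ be the vector (13) with this modified $p$. Set
$$\hat g=E_\sigma\hat g_z+\partial_r\Phi(\bar z,\|x\|)\,x/\|x\|,\qquad\bar g=\mathbb E[\hat g].$$
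4. Draw an independent Bernoulli variable $b$ with mean $\rho$. Return
$$\hat g+\frac b\rho\big(\nabla f(x)-\bar g\big).$$

**Lemma 6** *This oracle is unbiased and $(\theta,2)$-admissible.*

**Proof** Step 4 makes the answer unbiased. Its error is
$$\eta=(\hat g-\bar g)+(b/\rho-1)\big(\nabla f(x)-\bar g\big).$$
Let $f(y)\le2$. We bound the two parts of $\langle\eta,y-x^\star\rangle$ separately.

Step 3 moves a total mass of at most one, and only within blocks. It changes nothing in leaf blocks, and the slope is $\gamma$ in all other blocks. By Lemma 5,
$$|\langle\hat g-\bar g,y-x^\star\rangle|\le4\gamma.$$

Step 3 preserves the mean of $p$. So $\bar g$ is given by the formula for $\nabla f(x)$ with $\bar z$ in place of $x_\sigma$. Since $\Phi$ is $1$-smooth,
$$\|\nabla f(x)-\bar g\|\le\sqrt2\,\|x_\sigma-\bar z\|\le\sqrt{2|I|}\,\xi.$$
Also $|b/\rho-1|\le1/\rho$ and $\|y-x^\star\|\le2R_0+3$. The second part is therefore at most $2\gamma$ in absolute value. In total, $|\langle\eta,y-x^\star\rangle|\le6\gamma=2\theta$. ∎

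### 5.3 Progress of an Arbitrary Algorithm

Number the leaves $1,\dots,N$ from left to right. For a leaf $t$, let $v_0,\dots,v_H$ be the path from the root to $t$. A node off this path is a *left node* if its leaves precede $t$, and a *right node* otherwise.

We say that $D\subseteq I$ is a *$t$-frontier* if the following hold:

- $D$ contains the blocks of all left nodes;
- $D$ is disjoint from $B_{v_H}$ and from the blocks of all right nodes;
- $|D\cap B_{v_k}|\le n_k/2$ for $1\le k<H$.

**Lemma 7** *Let $z$ be supported on a $t$-frontier $D$, let $r\in\mathbb R$, and let $\pi$ be any maximizer in (11). Then $\Phi(z,r)\ge9/4$. Moreover, every $i\notin D$ has $m_i=q_i=0$, and it has $p_i=0$ unless $i\in B_{v_1}\cup\dots\cup B_{v_H}$.*

**Proof** Let $(u,r')$ be the proximal point. All terms below are evaluated there.

For $i\notin D$ at depth $k$, we have $u_i=\lambda_kp_i+q_i-m_i$. Since $p_i+q_i\le1$, it follows that $u_i\le1$. The upper term $u_i$ is then smaller than the upper term $2$ of the same node. So no maximal piece contains it, and $m_i=0$. Hence
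$$0\le u_i=\lambda_kp_i+q_i\le1\qquad(i\notin D).\tag{14}$$

Take any $i\in B_{v_1}\setminus D$. The corresponding piece of the root is at least $4-\lambda_1-1\ge9/4$. Therefore $\Phi(z,r)\ge\varphi(u,r')\ge9/4$.

The pieces of right nodes and of the leaf $v_H$ involve only indices outside $D$. By (14) they are at most $2$, so they have weight zero. The pieces of left nodes involve only indices in $D$.

It remains to treat $v_{H-1},\dots,v_0$, which we do in this order. We claim that if a piece of $v_k$ has positive weight and its lower term has an index outside $D$, then that index lies in $B_{v_{k+1}}$.

Let $U=B_{v_{k+1}}\setminus D$. The closing terms of $v_{k+1}$ with indices in $U$ have weight zero. For $k=H-1$ this was shown above, and otherwise it is the claim for $v_{k+1}$. Thus (14) gives
$$\sum_{i\in U}u_i\le\lambda_{k+1}.$$
On the other hand, $|U|>\lambda_{k+1}^2M_k$. Indeed, $|U|\ge n_{k+1}/2>\gamma^2M_k$ if $k+1<H$, while $|U|=1>1/2$ if $k+1=H$. Hence some $i\in U$ satisfies $\lambda_{k+1}u_i<1/M_k$.

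Suppose that $v_{k+1}$ is the $j$-th child of $v_k$. The child term of this index $i$ is then strictly less than $j/M_k$. Now consider a lower term of $v_k$ whose index is outside $D$ and not in $U$. It belongs to a later child or is a closing term. By (14) it is at least $j/M_k$, so it occurs in no maximal piece. This proves the claim, and with it the lemma. ∎

**Proof of Theorem 3** Choose $\sigma$ uniformly at random. We may assume that the algorithm makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$. Denote its output by $x_N$.

*An ideal run.* Start with $D_1=\emptyset$. At query $t$, apply steps 1–3 of the oracle with $\bar z$ replaced by its restriction $z^{(t)}$ to $D_t$, and return $\hat g$. Form $D_{t+1}$ by adding to $D_t$ all drawn indices and the blocks of all nodes whose last leaf is $t$.

We check by induction that $D_t$ is a $t$-frontier. By Lemma 7, the drawn indices outside $D_t$ lie in blocks on the current path, with at most one in each block. A node at depth $1\le k<H$ stays on the path for $M_k\cdots M_{H-1}$ steps. By (10), $M_{j+1}\le\sqrt{M_j}$ for all relevant $j$, and so
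$$M_k\cdots M_{H-1}\le M_k^2\le n_k/2.$$
Hence $D_{t+1}$ is a $(t+1)$-frontier. Lemma 7 also shows that $\hat g_z$ is supported on $D_{t+1}$.

The vector $\hat g_z$ and the set $D_{t+1}$ are computed from $x_t$, from $\sigma|_{D_t}$ and from fresh randomness. Forming the answer then requires only $\sigma|_{D_{t+1}}$. Consequently, given $x_1,\dots,x_t$, the set $D_t$ and $\sigma|_{D_t}$, the restriction of $\sigma$ to $I\setminus D_t$ is a uniform injection into the unused coordinates.

*Coupling.* Call step $t\le N$ *lucky* if $\|x_t\|\le2R_0+10$ and $|(x_t)_{\sigma(i)}|>\xi$ for some $i\notin D_t$. A vector of that norm has at most $(2R_0+10)^2/\xi^2$ entries larger than $\xi$ in absolute value. The probability that some step of the ideal run is lucky is thus at most
$$\frac{N\,|I|\,(2R_0+10)^2}{\xi^2\,(d-|I|)}.$$
We have $|I|\le\|z^\star\|^2\le R_0^2$ and $N\le|I|$. So this probability is at most $1/8$ once $d$ exceeds a fixed polynomial in $\kappa$ and $1/\theta$. In addition, with probability at least $1-N\rho=7/8$, all the variables $b$ in step 4 are zero.

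Suppose that no step is lucky and that all these variables are zero. This has probability at least $3/4$. At each step, either $\bar z=z^{(t)}$, or $\|x_t\|>2R_0+10$ and (12) applies to both vectors. In both cases the real and ideal answers coincide under common randomness. Hence the two runs have the same output.

*The output.* If $\|x_N\|>2R_0+10$, then $f(x_N)>2$ by (12). Otherwise $\bar z$ is supported on the $N$-frontier $D_N$, and Lemma 7 gives
$$f(x_N)\ge\Phi(\bar z,\|x_N\|)-\sqrt{2|I|}\,\xi\ge\frac94-\frac{2\gamma\rho}{2R_0+3}>2.$$
So the algorithm fails with probability at least $3/4$ on average over $\sigma$, and therefore for some fixed $\sigma$. Lemmas 5 and 6 verify the remaining assertions. ∎

**Proof of Theorem 1** The upper bound is Theorem 2. If $\sqrt\kappa\ge72$, the lower bound follows from Theorem 3, because $\prod_k\max\{1,T_k/72\}\ge72^{-K}Q$. If $\sqrt\kappa<72$, then $72^{-K}Q<1$ and there is nothing to prove. ∎

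**Corollary 1** *Let $0<\theta\le1/20$ and $\kappa\to\infty$.*

1. *$N^\star(\kappa,\theta)=O(\sqrt\kappa)$ if and only if $\theta=O(\kappa^{-1/4})$.*
2. *If $\theta=\kappa^{-\beta}$ for a fixed $\beta>0$, then $K$ is constant and*
$$N^\star(\kappa,\theta)=\Theta\big(\theta^{2K}(\kappa/\theta^4)^{1-2^{-K}}\big).$$
3. *If $\theta$ is fixed, there is a constant $C_\theta$ such that*
$$\frac\kappa{(2+\ln\kappa)^{\log_2(72/\theta^2)}}-1\le N^\star(\kappa,\theta)\le\frac{C_\theta\,\kappa}{(\ln\kappa)^{\log_2(1/(160\theta^2))}}.$$

**Proof** If $\theta=O(\kappa^{-1/4})$, then $T_1=O(1)$ and eventually $K\le2$, so Theorem 2 gives $O(\sqrt\kappa)$. Conversely, Theorem 3 gives $N^\star\ge T_0T_1/72^2-1$, where $T_0T_1=\theta\kappa^{3/4}$. This proves part 1.

Part 2 follows from Theorem 1 and the closed form of $Q$. For part 3, combine Theorem 1 with (4) and with
$$\frac{\ln\kappa}{4\ln(1/\theta)}\le2^K\le2+\ln\kappa.\qquad∎$$

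**Remark 2** *In the hard instance, let $\mathcal X$ be the convex set defined by the two inequalities at the end of Lemma 5. It contains $x_0$ and $x^\star$, and the proof of Lemma 6 shows that $|\langle\eta,y-x^\star\rangle|\le\theta\varepsilon$ for all $y\in\mathcal X$. For $\theta\le1/2$, APM with projections onto $\mathcal X$ would therefore succeed in $O(\sqrt\kappa)$ queries. The extra cost comes entirely from not being given this set.*

## 6. Extension to Strongly Convex Composite Minimization

In this section $f$ is $\alpha$-strongly convex, and $K$ and $Q$ are defined by (3) with $\kappa=L/\alpha$.

**Theorem 4** *Let $\kappa=L/\alpha\ge2$ and $0<\theta\le1/20$.*

1. *Given a point with gap at most $\Delta_0>\varepsilon$, a deterministic method finds a point of $S_\varepsilon$ using at most $400\cdot160^KQ\,\lceil\log_2(\Delta_0/\varepsilon)\rceil$ queries to any $(\theta,\varepsilon)$-admissible oracle.*
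2. *In sufficiently high dimension, every randomized method that makes at most $1152^{-K}Q-1$ queries fails with probability at least $3/4$ on some instance with $h=0$, initial gap at most $4\varepsilon$ and an unbiased $(\theta,\varepsilon)$-admissible oracle.*

**Proof** For part 1, suppose that the anchor $w$ has gap at most $\Delta\ge\varepsilon$. Then $\|w-x^\star\|^2\le2\Delta/\alpha$. Run a stage of Algorithm 2 with $x_0=w$ and $R^2=2\Delta/\alpha$. By (9), this halves the bound on the gap. The top call has condition number $8\kappa\le800T_0^2$ and at most $16T_0$ iterations. The count in the proof of Theorem 2 then gives at most $384\cdot160^KQ$ queries per stage.

For part 2, we may assume $1152^{-K}Q\ge1$, which implies $\sqrt{\kappa/2}\ge72$. Build the function $f$ and its oracle as in Section 5, with parameters $\kappa/2$ and $\theta/4$. By induction, the corresponding sequence (3) is at least $T_k/16$. Hence $N\ge1152^{-K}Q$.

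Let $\tilde f(x)=f(x)+2\|x\|^2/\kappa$, and add the exact gradient of the quadratic to each answer. The function $\tilde f$ is $(4/\kappa)$-strongly convex and $4$-smooth. Its minimum lies in $[0,1]$, because $R_0^2\le\kappa/2$. Also $\tilde f(0)\le\varphi(0,0)=4$.

Take $\varepsilon=1$. Every $1$-optimal point of $\tilde f$, including its minimizer, lies in $\{f\le2\}$. Apply Lemma 6 to such a point and to the minimizer. This bounds the left side of (2) by $2\cdot2\cdot(\theta/4)=\theta$, so the oracle is admissible for $\tilde f$. The added term is known and reveals nothing about $\sigma$. The proof of Theorem 3 therefore applies, and an output with $f>2$ is not $1$-optimal for $\tilde f$. Rescaling gives the general case. ∎

## 7. Conclusion

We have determined the dimension-free gradient complexity of convex composite minimization when the errors are small on a sublevel set of the objective. The characterization is exact up to constants for polynomially small $\theta$, and up to logarithmic factors for all $\theta\le1/20$. For PM, a sublevel set provides the same protection as a constraint. For accelerated methods, it provides that protection exactly when $\theta=O(\kappa^{-1/4})$, and for fixed $\theta$ only a polylogarithmic speedup remains.

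Our lower bound uses high dimension, non-quadratic objectives and noise whose law depends on the query. It does not determine the complexity in fixed dimension, for quadratic objectives, or under additive Gaussian noise.
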